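# The Fourth-Root Price of Unknown Change Points in Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise-stationary restless bandits with $K$ arms, $S$ states per arm, mixing time $L$, horizon $T$ and an unknown number $M$ of segments. A change may alter the transition kernels in any way, even while preserving every arm mean. Learning a stationary instance costs $\Omega(\sqrt{ST})$ in the worst case. We show that the cost of not knowing the change points scales instead as $S^{1/4}\sqrt{MT}$, up to factors $(KL\log T)^{O(K)}$ and an additive term polynomial in $S$.

The upper bound holds for arbitrary changes when the base solver has small stationary regret. It also holds for every base solver when the changes are separated, with a leading term that does not depend on their size. A lower bound of $\Omega(S^{1/4}\sqrt{KMT})$ shows that the exponent is sharp. The main tool is a test that certifies the optimal long-run reward to accuracy $\varepsilon$ while giving up only about $\sqrt S/\varepsilon$ reward.

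## 1 Introduction

In a restless multi-armed bandit (RMAB), each arm is a Markov chain that moves whether or not it is observed. A good policy exploits temporal correlation, so its reward depends on the transition kernels and not only on the arm means (Ortner et al., 2012). In applications such as channel sensing, the kernels themselves change from time to time.

Li, Lin, Hsieh and Huang (2026) proposed to measure the cost of such changes by the *excess regret* over an oracle that restarts a stationary solver at the true change points. They combine a solver, a change detector and a decaying exploration rate, and state an excess regret of order $\sqrt{LMKT\log T}$. This bound does not involve $S$, although the stationary regret does. However, each change must shift an arm mean by a known amount, which enters the leading constant, and segments must be long.

This raises a basic question. If the dynamics can change arbitrarily, is guarding against changes as expensive as learning, or is its cost independent of the size of the model? We show that the answer lies strictly between these two.

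**Verification at square-root cost.** Given a reference model, we test whether the true optimal reward exceeds that of the reference by $\varepsilon$. The test loses about $\sqrt S/\varepsilon$ reward and needs no gap assumption (Theorem 3.2). In contrast, deciding whether a kernel has changed takes $\Omega(S)$ observations.

**A transfer theorem for arbitrary changes.** A solver with stationary regret $R$ yields dynamic regret about $S^{1/4}\sqrt{MT}+MS^{3/2}R^2$. Nothing is assumed about the number, size or spacing of the changes (Theorem 4.1).

**Every solver under separated changes.** For separated changes, the regret is at most $1+\theta$ times the solver's guarantee summed over segments, plus the same leading term. Here $\theta>0$ is arbitrary (Theorem 4.3).

**A matching lower bound.** Every learner suffers $\Omega(S^{1/4}\sqrt{KMT})$, even for long segments and large changes. The changes preserve all stationary distributions (Theorem 4.4).

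### 1.1 Related Work

**Restless Bandit Problem.** Ortner et al. (2012) obtained $\sqrt T$ regret against the optimal policy and proved the $\Omega(\sqrt{ST})$ lower bound. We use their truncated version of the information-state representation of Tekin and Liu (2011). Wang et al. (2020) give an efficient $T^{2/3}$ algorithm for birth–death arms. These works assume stationarity.

**Piecewise-Stationary Bandits.** Huang et al. (2025) and Gerogiannis et al. (2026a,b) analyze modular detect-and-restart schemes under detectable, well-spaced changes. The overhead in Gerogiannis et al. (2026a) grows as the square root of the number of monitored context–action pairs.

Randomized checks at many scales remove such assumptions (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021), and our outer loop borrows this idea. In those bounds, $\sqrt{MT}$ is multiplied by the worst-case stationary coefficient, which here would be at least $\sqrt S$. Zhang (2026) handles oblivious rewards with an unknown number of switches, but optimal restless policies can switch arms $\Theta(T)$ times. Our lower bound combines the window argument of Garivier and Moulines (2011) with a birthday bound.

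**Testing versus Learning.** Square-root savings are known in distribution testing (Paninski, 2008; Acharya et al., 2015), PAC verification (Goldwasser et al., 2021) and value estimation for linear contextual bandits (Kong et al., 2020). Identity testing of Markov chains needs $\Omega(S)$ steps (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020).

Our statistics are of chi-square and kernel type (Gretton et al., 2012). Our exploration policy is a log-barrier design, in the spirit of Agarwal et al. (2014), Foster et al. (2021) and Amortila et al. (2024). The new step is to test the dual certificate of that design, using trajectories whose law may itself have changed.

## 2 Problem Formulation

There are $K\ge2$ independent arms with state space $[S]$. In round $t$ the learner pulls one arm $k$, observes its state $s$ and receives $r_t=f_k(s)\in[0,1]$. The functions $f_k$ are known. This covers unknown random rewards: round each reward to a Bernoulli bit and append it to the state, which doubles $S$.

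A *model* is a tuple of kernels $P=(P_1,\dots,P_K)$. Let $\mathcal P$ be the compact set of models whose kernels have stationary laws $\pi_k$ with $\max_s\|P_k^L(s,\cdot)-\pi_k\|_{TV}\le1/4$.

The change points $0=\nu_0<\dots<\nu_M=T$ and the models $P^{(i)}\in\mathcal P$ are fixed in advance. Transitions into rounds $t\in(\nu_{i-1},\nu_i]$ follow $P^{(i)}$. Write $T_i=\nu_i-\nu_{i-1}$. The learner knows $K,S,L,T$. Put
$$W=L\lceil 20K\log_2T\rceil,\qquad H=16W^{K+1}.$$
**Throughout, $\tilde O$ hides factors $W^{O(K)}$.** For fixed $K$ these are polynomial in $L$ and $\log T$. The symbols $\Lambda,\Lambda_1,\Lambda_2,\Lambda_3$ denote sufficiently large factors of this form, chosen in that order. In the upper bounds we assume $S,W\le T$, since they are trivial otherwise.

**Information states.** Let $z_k=(s,a)$ if arm $k$ was last pulled $a<W$ rounds ago and was then in state $s$. Let $z_k=\varnothing$ otherwise. The vectors $z=(z_1,\dots,z_K)$ form a product set $\mathcal Z$. Write $z\oplus(k,s')$ for the information state after pulling $k$ and seeing $s'$.

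A *row* is a pair $u=(k,z_k)$. There are $D\le KSW$ rows. Define
$$p_u=P_k^a(s,\cdot),\ \ \pi(u)=\pi_k(s)\quad\text{if }z_k=(s,a);\qquad p_u=\pi_k,\ \ \pi(u)=1\quad\text{if }z_k=\varnothing .$$

In the *ideal system* of $P$, a pull at row $u$ returns a fresh draw from $p_u$. After the first $W$ rounds of a segment, the true conditional law of each observation is within $2^{-W/L}\le T^{-20K}$ of $p_u$. By coupling, we may therefore treat those rounds as ideal. This changes any regret by less than one.

**Regret.** Lemma B.2 provides an optimal gain $\rho=\rho(P)$ and a function $h:\mathcal Z\to[0,H-1]$ such that the gaps
$$\Delta(z,k)=\rho+h(z)-\sum_{s'}p_u(s')\big[f_k(s')+h(z\oplus(k,s'))\big],\qquad u=(k,z_k),$$
are nonnegative and vanish for some $k$ at each $z$. Over consecutive ideal rounds $t_1,\dots,t_2$,
$$\sum_t(\rho-r_t)=\sum_t\Delta_t+h(Z_{t_2+1})-h(Z_{t_1})+\sum_t\zeta_t. \tag{1}$$
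Here $Z_t$ is the information state, $\Delta_t$ is the gap of the chosen arm, and the $\zeta_t$ are martingale differences bounded by $H$.

Hence the best policy that knows all models and change points earns $\sum_iT_i\rho(P^{(i)})\pm O(MH)$. The *dynamic regret* is
$$\mathcal R(T)=\sum_iT_i\,\rho(P^{(i)})-\mathbb E\sum_tr_t .$$
The *excess regret* is $\mathcal R(T)$ minus the dynamic regret of the restart oracle. It is at most $\mathcal R(T)+O(MH)$.

**Base solvers.** Arms keep moving while a solver is paused, so we measure its stationary regret with pauses allowed.

**Definition 2.1.** A solver $\mathcal B$ has the nondecreasing *guarantee* $R(P,\cdot)$ if the following holds in the ideal system of $P$, for every initial state and every fixed set $\mathcal J\subseteq[T]$. Before its $j$-th round, for each $j\in\mathcal J$, the solver is told that it was paused. It is then placed in an arbitrary information state, which may depend on the past. With probability at least $1-T^{-3}$,
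$$\sum_{j\le n}\Delta_j\le R(P,n)+H^2|\mathcal J\cap[n]|\qquad\text{for all }n\le T.$$

Every solver has a guarantee for some function $R$.

## 3 Proposed Framework: Diminishing Audits

### 3.1 Estimation and Audits

Let $J^P(u,s')=\pi(u)p_u(s')$ and $d(P,Q)=\|\sqrt{J^P}-\sqrt{J^Q}\|_2$. This distance compares the stationary laws of pairs of observations, so it also sees mean-preserving changes.

**Lemma 3.1 (Estimation).** For $\eta\le1$, a procedure $\mathrm{Estimate}(\eta)$ runs for $\tilde O(S^2/\eta^2)$ rounds and always returns some $\hat P\in\mathcal P$. Inside a segment with model $P$, we have $d(\hat P,P)\le\eta$ with probability at least $1-T^{-4}$. Moreover, for all $P,Q\in\mathcal P$,
$$|\rho(P)-\rho(Q)|\le H^2d(P,Q)+T^{-2}.$$

**Theorem 3.2 (Audit).** Let $P\in\mathcal P$ and $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, with $\Lambda\sqrt S/\varepsilon^2\le T$. The procedure $\mathrm{Audit}(P,\varepsilon)$ of Appendix A lasts at most $\Lambda\sqrt S/\varepsilon^2$ rounds and always satisfies
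$$\sum_t(\rho(P)-r_t)\le\Lambda\sqrt S/\varepsilon .$$
Inside a segment with model $Q$, with probability at least $1-T^{-4}$:

- it passes if $d(P,Q)\le\varepsilon/(\Lambda S^{1/4})$;
- it rejects if $\rho(Q)>\rho(P)+\Lambda\varepsilon$.

The audit fixes a value function that certifies an upper bound on $\rho(P)$. It tests only those directions of each row that this certificate uses. This reduces the effective dimension from $S^2$ to about $S$, and testing takes a further square root.

### 3.2 Integration of Modular Components

At step $j$, an audit of accuracy $\varepsilon$ starts with probability $\varepsilon/(S^{1/4}\sqrt j)$. Over $n$ steps, each accuracy level costs about $S^{1/4}\sqrt n$. A change that raises the gain by about $\varepsilon$ goes unnoticed for about $S^{1/4}\sqrt n/\varepsilon$ steps, which costs the same.

Smaller increases, below $\sqrt S/R$, are handled by restarting the solver. A restart costs $R$, the price of an audit at that accuracy.

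### 3.3 Main Algorithm

Given $R\ge\sqrt S$, let $\varepsilon_0$ be the largest power of two not exceeding $\sqrt S/R$. Put
$$\mathcal E=\{1,\tfrac12,\dots,\varepsilon_0\},\qquad\beta(m)=\Lambda_1(S^{1/4}\sqrt m+R).$$

**Algorithm 1.** Repeat the following *phase*. An alarm ends it immediately.

1. Set $\hat P=\mathrm{Estimate}(\varepsilon_0/(\Lambda S^{1/4}))$ and $\hat\rho=\rho(\hat P)$. Start a fresh copy of $\mathcal B$.
2. For *ticks* $j=1,2,\dots$:
   - (a) For each $\varepsilon\in\mathcal E$, toss a coin with heads probability $\varepsilon/(S^{1/4}\sqrt j)$. For each head, run $\mathrm{Audit}(\hat P,\varepsilon)$, and raise an alarm if it rejects.
   - (b) If coin $\varepsilon_0$ shows heads, replace $\mathcal B$ by a fresh copy.
   - (c) Let $\mathcal B$ play one round. Call its reward $r_j$.
   - (d) Let $C_j$ be the set of $c\in[\hat\rho-\varepsilon_0,1]$ with $|\sum_{i\in I}(r_i-c)|\le\beta(|I|)$ for every interval $I\subseteq[j]$ that begins at the first tick of a copy. Raise an alarm if $C_j$ is empty.

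## 4 Regret Analysis

**Theorem 4.1 (Arbitrary changes).** Suppose that $R\ge\sqrt S$ and $R(P^{(i)},T)\le R$ for all $i$. Then Algorithm 1 satisfies
$$\mathcal R(T)=\tilde O\big(S^{1/4}\sqrt{MT}+MS^{3/2}R^2\big).$$
The same bound holds for its excess regret.

**Proof outline.** There are no false alarms, so there are at most $M$ phases. Suppose the current gain exceeds every value in $C_{j-1}$ by $g$. If the segment lasts long enough, a coin with heads probability about $g/(S^{1/4}\sqrt j)$ ends the phase. Otherwise the remaining loss in the segment is small. Appendix B.3 gives the proof.

Call a class $\Theta\subseteq\mathcal P$ *$\delta$-stable* if each $P\in\Theta$ has a policy $\mathcal Z\to[K]$ whose gaps vanish under every $Q\in\Theta$ with $d(P,Q)<\delta$. One example is any class with pairwise distances at least $\delta$.

**Corollary 4.2.** On a known $\delta$-stable class with $\delta\le1$, one can achieve $\mathcal R(T)=\tilde O(S^{1/4}\sqrt{MT}+MS^{11/2}\delta^{-4})$.

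*Proof.* Let the solver run $\mathrm{Estimate}(\delta/3)$, repeating any probe (Appendix A) cut by a pause. Each pause wastes at most $2W$ rounds, of total gap at most $H^2$. The solver then follows the policy of any model of $\Theta$ within $\delta/3$ of the estimate. Its guarantee is $R=\tilde O(S^2/\delta^2)$. ∎

### 4.1 Arbitrary Solvers and Separated Changes

The next result has no restriction on the solver's regret. Like Li et al. (2026), it assumes a minimum change size and a minimum segment length. The changes need not move any mean.

**Algorithm 2.** Given $\delta,\theta\in(0,1]$, run Algorithm 1 with $R=R_0:=S^2/\delta^2$. Delete step (d), and replace step (b) by the following.

- (b′) Run a *comparison* if coin $\varepsilon_0$ shows heads, or if coin $1$ shows heads and the flag is up.

A comparison calls $\mathrm{Estimate}(\delta/4)$ and raises an alarm if the result is farther than $\delta/2$ from $\hat P$. The *flag* is up if some interval of ticks in this phase, since the last comparison, has
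$$\sum_i(\hat\rho-2\varepsilon_0-r_i)\ge\tau:=\Lambda_3R_0/\theta .$$

**Theorem 4.3.** Suppose that $d(P^{(i)},P^{(i+1)})\ge\delta$ and $T_i\ge\Lambda_3(R_0\sqrt T+S^{3/2}R_0^2)$ for all $i$. For every solver, Algorithm 2 satisfies
$$\mathcal R(T)\le(1+\theta)\sum_{i=1}^MR(P^{(i)},T_i)+\tilde O\Big(S^{1/4}\sqrt{MT}+\frac{MS^{11/2}}{\theta\delta^4}\Big).$$

### 4.2 Lower Bound

**Theorem 4.4.** There are absolute constants $c,C>0$ with the following property. Let $K,M\ge2$, let $S\ge32$ be divisible by four, and let $T\ge CMK\sqrt S$. There is a finite class $\Theta_0$ of models with $L=2$ and identical stationary distributions such that every learner has
$$\mathcal R(T)\ge c\,S^{1/4}\sqrt{KMT}$$
on some sequence of at most $M$ models from $\Theta_0$. In that sequence, segments have length at least $T/(4M)$ and consecutive models are at distance at least $1/2$.

**Putting everything together.** The class $\Theta_0$ has pairwise distances at least $S^{-1/2}$. With the solver of Corollary 4.2, the restart oracle therefore has regret $\tilde O(MS^3)$. Combining Corollary 4.2 with Theorem 4.4 gives the following.

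**Corollary 4.5 (Fourth-root law).** For fixed $K$ and $T\ge\Lambda_3MS^{15}$, the minimax dynamic regret on $\Theta_0$ is $S^{1/4}\sqrt{MT}$ up to powers of $\log T$. So is the minimax excess regret relative to that solver.

## 5 Conclusion

In restless bandits, the price of unknown change points is set by the cost of verifying optimality, and it grows as $S^{1/4}$. In particular, a state-free bound for mean shifts cannot extend to general changes of the dynamics.

The results have three limits. The hidden factor is exponential in $K$, and the additive terms are not optimized. The case of arbitrary changes together with a solver of large regret remains open. Finally, the guarantees are statistical: we make no claim about computation and report no experiments.

## Appendix A: Change Detection Algorithm

We define $\mathrm{Audit}(P,\varepsilon)$. The symbols $p,\pi,\rho$ refer to the reference $P$.

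**Probes.** Probe $(k,a)$, for $0\le a<W$, pulls another arm $W$ times and then pulls $k$. If $a\ge1$, it then pulls another arm $a-1$ times and pulls $k$ again. It *records* the row and outcome $(u,s')$ of its last pull.

A *sweep* runs all $KW$ probes. Under a model $Q$ their records are independent, and $(u,s')$ is recorded with probability $J^Q(u,s')$.

**Episodes.** A *flush* pulls arm 2 for $W$ rounds and then arm 1 for $W$ rounds. In the ideal system, the resulting information state is independent of everything before the flush. An *episode* consists of the next $1/\varepsilon$ rounds, all of which are recorded.

**Design.** Put $w_u=\pi(u)+\varepsilon/S$ and $\bar f_u=\sum_{s'}p_u(s')f_k(s')$. Let $\mathcal X$ be the polytope of expected row counts of an episode under $P$, over all randomized policies. Choose
$$x\in\arg\max_{x'\in\mathcal X}\ \langle x',\bar f\rangle+\sum_uw_u\log(x'_u+w_u),\qquad v_u=x_u+w_u,\qquad b_u=w_u/v_u .$$
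Episodes use a policy that attains $x$. A row is *light* if $v_u\le2\varepsilon/\sqrt S$, and *heavy* otherwise.

**Features.** Let $(\rho_b,h_b)$ be given by Lemma B.2 for the bonus $b$. Put
$$F(z,k,s')=f_k(s')+h_b(z\oplus(k,s'))\in[0,H],\qquad G=H(2W)^{K/2}.$$
For a row $u$ of arm $k$, the vector $\phi_u(s')$ has one coordinate for each $z$ with $(k,z_k)=u$. That coordinate is
$$\frac1G\Big(\prod_{j\ne k}w_{(j,z_j)}\Big)^{1/2}\Big(F(z,k,s')-\sum_{s''}p_u(s'')F(z,k,s'')\Big).$$
The weights $w$ of one arm sum to at most $2W$, so $\|\phi_u\|\le1$. The mean of $\phi_u$ under $p_u$ is zero.

**Statistics.** A *trial* is a sweep, a flush and an episode. It lasts at most $H+1/\varepsilon$ rounds. With $c_0$ a large absolute constant, put
$$\kappa=(K+3)W,\qquad N_0=c_0\kappa KW\log T,\qquad n=\lceil N_0\sqrt S/\varepsilon\rceil .$$
A *repetition* runs $2n$ trials. For a vector $X$ computed from one trial, let
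$$Y(X)=\langle\bar X-\mathbb E_PX,\ \bar X'-\mathbb E_PX\rangle,$$
where $\bar X$ and $\bar X'$ average the first and the last $n$ trials. Different rows occupy orthogonal blocks of coordinates. We use three statistics.

1. $Y_1=Y(X_1)$, where each sweep record $(u,s')$ adds $1/\sqrt{w_u}$ to block $u$ of $X_1$.
2. $Y_2=Y(X_2)$, where each record $(u,s')$ with $u$ light adds $(1,\phi_u(s'))/\sqrt{v_u}$ to block $u$ of $X_2$.
3. $Y_3=\sum_{u\text{ heavy}}v_u\langle\bar\phi_u,\bar\phi_u'\rangle$. Here $\bar\phi_u$ and $\bar\phi'_u$ average $\phi_u$ over the first and the next $n_u=\lfloor nv_u/4\rfloor$ records of row $u$.

**Decision.** Charge $\rho-r_t$ for each episode round and $1$ for every other round. A repetition stops and fails once its total charge exceeds $1300Hn$. It also fails if some heavy row has fewer than $2n_u$ records, or if some $Y_i>\varepsilon/3$.

The audit runs $\lceil c_0\log T\rceil$ repetitions and rejects if a majority fail.

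## Appendix B: Proof Detail

Put $\xi=T^{-10K}$ and $\pi(z)=\prod_k\pi(k,z_k)$. Both $|\mathcal Z|$ and $H$ are at most $T^{2K}$. For each arm $k$ we have $\sum_{z_k}\pi(k,z_k)=W$. For a second model $Q$, we write $q_u$ and $\pi'$ in place of $p_u$ and $\pi$.

### B.1 Structure of the Ideal System

**Lemma B.1 (Domination).** Start the ideal system anywhere, follow any policy, and let $Z$ be the information state after a fixed number of rounds, at least $2W$. Then
$$\Pr(Z=z)\le\pi(z)+\xi,\qquad\Pr(Z_k=z_k)\le\pi(k,z_k)+\xi .$$
For a fixed sequence of $2W$ pulls, $\Pr(Z=z)\ge\pi(z)-\xi$ whenever $z$ has the ages that the sequence produces.

*Proof.* By conditioning, it suffices to treat exactly $2W$ rounds. Replace the ideal system by independent real chains consistent with the starting state, with arms marked $\varnothing$ stationary. This changes probabilities by at most $2WT^{-20K}$.

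The event $Z=z$ requires each arm with $z_k=(s,a)$ to be in state $s$ at a specified round, at least $W$ rounds after the start. These requirements are independent and do not involve the policy. Each has probability within $T^{-20K}$ of $\pi_k(s)$. For a fixed sequence with the right ages, they are also sufficient. Finally, $(2W+K)T^{-20K}\le\xi$. ∎

**Lemma B.2 (A span bound free of $S$).** For any bonuses $b_u\in[0,1]$, there exist $\rho_b$ and $h_b:\mathcal Z\to[0,H-1]$ with
$$\rho_b+h_b(z)=\max_k\Big\{b_u+\sum_{s'}p_u(s')\big[f_k(s')+h_b(z\oplus(k,s'))\big]\Big\},\qquad u=(k,z_k). \tag{2}$$

*Proof.* Let $V$ be the optimal $\gamma$-discounted value. Put $g=V-\min V$ and $\sigma=\max g$. Rewards lie in $[0,2]$.

Play any fixed sequence of $2W$ pulls from a minimizer of $V$. This gives $\min V\ge\gamma^{2W}\mathbb EV(Z)$, and hence $\mathbb Eg(Z)\le4W\gamma^{-2W}$.

Playing optimally for $2W$ rounds from a maximizer gives $\sigma\le4W+\mathbb Eg(Z^*)$. The state $Z^*$ has one of at most $W^K$ age patterns, each produced by some fixed sequence. Comparing the two laws pattern by pattern with Lemma B.1,
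$$\sigma\le4W+4W^{K+1}\gamma^{-2W}+2\xi|\mathcal Z|\sigma .$$
So $\sigma\le H-1$ for $\gamma$ near one. A subsequential limit of $((1-\gamma)\min V,\,g)$ as $\gamma\to1$ solves (2). ∎

The case $b=0$ defines $\rho$ and $h$.

Now take a zero-gap deterministic policy $k(z)$ for $Q$, a stationary law $\mu$ of that policy, and $u(z)=(k(z),z_{k(z)})$. With $F$ built from $h_b$, define
$$\psi(z,k)=\sum_{s'}(q_u-p_u)(s')F(z,k,s').$$
Stationarity gives $\rho(Q)=\sum_z\mu(z)\big[\sum_{s'}q_{u(z)}(s')F(z,k(z),s')-h_b(z)\big]$. Lemma B.1 gives $\mu\le\pi'+\xi$. With (2), we obtain
$$\rho(Q)-\rho_b\le T^{-2}+\sum_z\pi'(z)\big(\psi(z,k(z))-b_{u(z)}\big)_+ . \tag{3}$$

**Proof of Lemma 3.1.** Run $N=\lceil32KWS^2\eta^{-2}\log T\rceil$ sweeps and form the empirical table $\hat J$. Return a model of $\mathcal P$ that minimizes $\|\sqrt{J^{\hat P}}-\sqrt{\hat J}\|$. We may assume $N\le T$, since otherwise the call never finishes.

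Each probe has at most $S^2$ outcomes. By the method of types, its empirical law has Kullback–Leibler divergence above $t$ from its true law with probability at most $(N+1)^{S^2}e^{-Nt}$. This divergence dominates the squared Hellinger distance. A union bound over probes gives $\|\sqrt{\hat J}-\sqrt{J^P}\|\le\eta/2$ with probability at least $1-T^{-4}$. The first claim follows by the triangle inequality.

Next, $\|\sqrt\pi-\sqrt{\pi'}\|\le d(P,Q)$ as vectors indexed by rows. The triangle inequality then gives
$$\sum_u\pi(u)\|\sqrt{p_u}-\sqrt{q_u}\|^2\le4d(P,Q)^2, \tag{4}$$
and likewise with $\pi'$ in place of $\pi$.

Apply (3) with $b=0$ and $|\psi|\le H\|\sqrt{p_u}-\sqrt{q_u}\|$. By Cauchy–Schwarz and (4),
$$\rho(Q)-\rho(P)\le T^{-2}+2HW^{K-1}\sqrt{KW}\,d(P,Q).$$
Symmetry completes the proof. ∎

### B.2 Proof of Theorem 3.2

Let $e_u=\sum_{s'}q_u(s')\phi_u(s')$. Under $P$, the expected number of records of row $u$ in a trial is $m_u=x_u+\pi(u)=v_u-\varepsilon/S$. Let $m'_u$ be the same expectation under $Q$. Define
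$$\alpha_1=\sum_u\frac{(\pi'(u)-\pi(u))^2}{w_u},\qquad\alpha_2=\sum_{u\text{ light}}\frac{(m_u'-m_u)^2+m_u'^2\|e_u\|^2}{v_u},\qquad\alpha_3=\sum_{u\text{ heavy}}v_u\|e_u\|^2 .$$

**Lemma B.3 (Certificate).** We have $\langle x,\bar f\rangle\ge\rho/\varepsilon-2H$. If $\alpha_1,\alpha_2,\alpha_3\le\varepsilon$, then $\rho(Q)\le\rho+\Lambda\varepsilon$.

*Proof.* By first-order optimality, $x$ maximizes $\langle\cdot,\bar f+b\rangle$ over $\mathcal X$. Also $\langle x,b\rangle\le\sum_uw_u\le H$. Iterating (2), with and without the bonus,
$$\max(\rho,\rho_b)/\varepsilon-H\le\langle x,\bar f+b\rangle\le\langle x,\bar f\rangle+H\le\rho/\varepsilon+2H .$$
This proves the first claim and shows that $\rho_b\le\rho+3H\varepsilon$.

Call a row *inflated* if $\pi'(u)>2w_u$. Such a row satisfies $\pi'(u)\le2(\pi'(u)-\pi(u))^2/w_u$. So the states with an inflated coordinate contribute at most $2HW^{K-1}\alpha_1$ to (3).

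Every other state has $\pi'(z)\le2^K\prod_kw_{(k,z_k)}$. We have $(\psi-b)_+\le\psi^2/(4b)$ and $w_u/b_u=v_u$. Hence these states contribute at most $2^{K-2}G^2\sum_uv_u\|e_u\|^2$.

For a light row, write $v_u=m_u'+(m_u-m_u')+\varepsilon/S$. Since $\|e_u\|\le1$ and $v_u\ge\varepsilon/S$,
$$\sum_{u\text{ light}}v_u\|e_u\|^2\le3\alpha_2+3D\varepsilon/S .$$
Thus $\sum_uv_u\|e_u\|^2\le(4+3KW)\varepsilon$, and the claim follows. ∎

In the next two lemmas, we ignore early stopping. We read the recorded outcomes of each row $u$ from its own i.i.d. sequence with law $q_u$. Then $Y_3$ is defined even when a heavy row has too few records.

**Lemma B.4 (Variances).** Under $Q$, we have $\mathbb EY_i=\alpha_i$. Moreover, $\mathrm{Var}\,Y_i\le10^{-4}(\varepsilon+\alpha_i)^2$ for $i=1,3$. The same holds for $i=2$ if $\alpha_1\le\varepsilon$.

*Proof.* The means follow from the independence of the two halves. If $X_i$ has covariance $\Sigma$, then
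$$\mathrm{Var}\,Y_i\le2\alpha_i\|\Sigma\|_F/n+\|\Sigma\|_F^2/n^2 .$$
For $i=1,2$ it therefore suffices to show that
$$\|\Sigma\|_F=O\big(\kappa KW\sqrt S\,(1+\alpha_i/\varepsilon)\big). \tag{5}$$
We use that the Frobenius norm is monotone on positive semidefinite matrices.

*First statistic.* Probes are independent, so $\Sigma\preceq\mathrm{diag}(\pi'(u)/w_u)$. Since $w_u\ge\max(\pi(u),\varepsilon/S)$, we get $\|\Sigma\|_F^2\le2D+2S\alpha_1/\varepsilon$. This gives (5).

*Second statistic.* Divide the records of a trial into $\kappa$ groups: one for each probe, and one for each residue of the episode rounds modulo $3W$. Let $X^{(c)}$ be the contribution of group $c$. Then
$$\Sigma\preceq\kappa\sum_c\mathbb E\,X^{(c)}X^{(c)\top}=\kappa(\Xi_0+\Xi+\Xi^\top).$$
Here $\Xi_0$ pairs each record with itself, and $\Xi$ pairs it with the later records of its group.

The matrix $\Xi_0$ is block diagonal, and block $u$ has trace at most $2m'_u/v_u$. Since $m_u\le v_u$,
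$$\|\Xi_0\|_F^2\le8D+8S\alpha_2/\varepsilon .$$

Given the past up to one record, each later record of its group has row $u'$ with probability at most $\pi'(u')+\xi$, by Lemma B.1. Block $(u,u')$ of $\Xi$ thus has norm at most $2m'_u(\pi'(u')+\xi)/(\varepsilon\sqrt{v_uv_{u'}})$. With sums over light rows,
$$\|\Xi\|_F^2\le\frac4{\varepsilon^2}\sum_u\frac{m_u'^2}{v_u}\sum_u\frac{(\pi'(u)+\xi)^2}{v_u}\le\frac{16}{\varepsilon^2}\Big(\sum_uv_u+\alpha_2\Big)\Big(\sum_uv_u+\alpha_1\Big).$$
The last step uses $\pi(u)+\xi\le w_u\le v_u$. The light rows satisfy $\sum_uv_u\le2KW\sqrt S\,\varepsilon$. Together with $\alpha_1\le\varepsilon$, this gives (5).

*Third statistic.* Rows are independent, and $n_u\ge nv_u/8$ for heavy $u$. Therefore
$$\mathrm{Var}\,Y_3\le\sum_{u\text{ heavy}}v_u^2\Big(\frac{2\|e_u\|^2}{n_u}+\frac1{n_u^2}\Big)\le\frac{16\alpha_3}n+\frac{64D}{n^2}.$$
This suffices by the choice of $n$. ∎

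**Lemma B.5 (The reference passes).** If $Q=P$, a repetition fails with probability at most $0.05$.

*Proof.* All $\alpha_i$ vanish. By Chebyshev's inequality, each $Y_i$ exceeds $\varepsilon/3$ with probability at most $0.01$.

Let $N$ count the records of a heavy row $u$ in one trial. The grouping above gives $\mathbb EN^2\le\kappa m_u(1+2v_u/\varepsilon)$. We also have $m_u\ge v_u/2$, $nv_u\ge2N_0$ and $2n_u\le nm_u$. By the lower-tail inequality for sums of independent nonnegative variables, the row has fewer than $2n_u$ records with probability at most
$$\exp\big(-nm_u^2/(4\,\mathbb EN^2)\big)\le\exp(-N_0/(20\kappa)).$$
The union over all rows has probability at most $0.01$.

By (1) and Lemma B.3, the gaps of an episode have expected sum at most $3H$. In each trial, the boundary terms of (1) and the rounds outside the episode add at most $2H$. The martingale in (1) has at most $2n/\varepsilon\le2n^2$ increments in total. By Doob's inequality, its maximum has expectation at most $3Hn$.

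The maximal running charge thus has expectation at most $13Hn$. It exceeds $1300Hn$ with probability at most $0.01$. ∎

**Putting everything together.** The bounds on length and lost reward hold by construction.

Suppose that $\rho(Q)>\rho+\Lambda\varepsilon$. By Lemma B.3, there is a smallest $i$ with $\alpha_i>\varepsilon$. Lemma B.4 applies to this $i$, so $Y_i>\varepsilon/3$ with probability at least $0.99$.

Suppose instead that $d(P,Q)\le\varepsilon/(\Lambda S^{1/4})$. The outcome of a repetition depends only on the pulls of the probed arms, the initial states of the episodes, and the episode pulls. An initial state is a draw from row $(1,\varnothing)$. There are $\ell=O(N_0H\sqrt S/\varepsilon^2)$ such draws, and $\ell\le T$.

Under $P$, each draw has row $u$ with probability at most $\pi(u)+\xi$. Let $U_t$ be the row of draw $t$. By (4),
$$\omega:=\mathbb E_P\sum_t\|\sqrt{p_{U_t}}-\sqrt{q_{U_t}}\|^2\le\ell\big(4d(P,Q)^2+2D\xi\big)\le10^{-4}.$$

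Write the likelihood ratio of $Q$ to $P$ as $\prod_t(1+y_t)^2$, where $y_t=\sqrt{q_{U_t}/p_{U_t}}-1$ at the observed outcome. Then
$$\mathbb E_P\sum_ty_t^2\le\omega,\qquad\mathbb E_P\Big|\sum_ty_t\Big|\le\omega/2+\sqrt\omega .$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\Big(1-\prod_t(1+y_t)^2\Big)_+\le2\Big|\sum_ty_t\Big|+4\sum_ty_t^2 .$$
The total variation distance is thus at most $2\sqrt\omega+5\omega<0.05$. By Lemma B.5, a repetition fails under $Q$ with probability at most $0.1$.

In both cases, the majority vote errs with probability at most $T^{-4}$. ∎

### B.3 Proof of Theorem 4.1

We may assume that the claimed bound is below $T$, so Theorem 3.2 applies to every $\varepsilon\in\mathcal E$. Call a round *settled* if it is not among the first $W$ rounds of its segment.

With probability $1-O(1/T)$, the following hold.

- **(G1)** Every estimate and audit contained in one segment behaves as in Lemma 3.1 and Theorem 3.2.
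- **(G2)** In any $m$ consecutive ticks of a phase, coin $\varepsilon$ shows $O(\varepsilon\sqrt m/S^{1/4}+\log T)$ heads.
- **(G3)** Over any $m$ consecutive solver rounds of a phase that are settled and lie in one segment, $|\sum(\rho-r_j)-\sum\Delta_j|=\tilde O(\sqrt m)$.
- **(G4)** Every copy of $\mathcal B$ started in a settled round obeys its guarantee until that segment ends.

Here (G2) is a Chernoff bound. Property (G3) follows from (1), Azuma's inequality, and the bound on the number of pauses in (G2). For (G4), condition on all coins, which fixes the set $\mathcal J$.

Take $m$ rounds as in (G3) that begin with a fresh copy. By (G2)–(G4) and $R\varepsilon_0\le\sqrt S$,
$$\Big|\sum_j(\rho-r_j)\Big|\le\beta(m). \tag{6}$$
By (G2) and $1/\varepsilon_0\le2R/\sqrt S$, any $m$ consecutive ticks last at most $\Lambda_2(m+R^2)$ rounds.

**Step 1: the number of phases.** While a phase stays inside a segment with model $P$, no audit rejects. Also $|\hat\rho-\rho(P)|\le\varepsilon_0$ by Lemma 3.1, so $\rho(P)\in C_j$ by (6). Every phase that ends with an alarm therefore straddles a change point.

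So there are at most $M$ phases. Their initial estimates cost $\tilde O(MS^{5/2}/\varepsilon_0^2)=\tilde O(MS^{3/2}R^2)$.

**Step 2: audits.** If an audit passes inside a segment with model $Q$, then $\rho(Q)\le\hat\rho+\Lambda\varepsilon$. Its regret is therefore $\tilde O(\sqrt S/\varepsilon)$. This holds even when $\hat P$ is inaccurate.

By (G2), such audits cost $\tilde O(S^{1/4}\sqrt n+R)$ in a phase with $n$ ticks. At most $2M$ other audits occur: those that reject, straddle a change point or are cut by the horizon. Each lasts $\tilde O(R^2)$ rounds.

**Step 3: triggers.** Fix a phase with $n$ ticks. Let $\rho_j$ be the gain in force when tick $j$ begins. Put
$$c_j=\max C_j,\qquad g_j=(\rho_j-c_{j-1})_+,$$
where $C_0=[\hat\rho-\varepsilon_0,1]$. For $g>0$, let $m(g)$ be the least $m\ge1$ with $2\beta(m)<gm$.

Call tick $j$ *exposed* if $g_j>0$, its first round is settled, and at least $\Lambda_2(m(g_j)+R^2)$ rounds of the segment remain. For an exposed tick, let $\varepsilon_j$ be the largest $\varepsilon\in\mathcal E$ with $\Lambda\varepsilon<\rho_j-\hat\rho$. If there is none, let $\varepsilon_j=\varepsilon_0$. In both cases,
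$$g_j\le\rho_j-\hat\rho+\varepsilon_0\le3\Lambda\varepsilon_j .$$

A *trigger* occurs if tick $j$ is exposed and coin $\varepsilon_j$ shows heads. Exposure and $\varepsilon_j$ are determined before the coins of tick $j$ are tossed. The conditional probability of a trigger is therefore $\gamma_j=\varepsilon_j/(S^{1/4}\sqrt j)$ at exposed ticks and zero at other ticks.

The process $\mathbf 1\{\text{no trigger up to }j\}\exp(\sum_{i\le j}\gamma_i)$ is a supermartingale. So, with probability $1-O(1/T)$, in every phase the $\gamma_j$ before the first trigger sum to at most $3\log T$. Over the exposed ticks before the first trigger, we then have
$$\sum_jg_j\le9\Lambda S^{1/4}\sqrt n\,\log T. \tag{7}$$

A trigger ends the phase within the current segment. If $\Lambda\varepsilon_j<\rho_j-\hat\rho$, an audit rejects before the solver plays. Otherwise, unless an audit rejects, a fresh copy starts.

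In the second case, suppose the phase completes $m=m(g_j)$ ticks, counting from tick $j$. By (6), every $c\in C_{j+m-1}$ satisfies
$$c\ge\rho_j-2\beta(m)/m>c_{j-1}.$$
The sets $C_j$ are nested, so $C_{j+m-1}$ is empty and an alarm is raised. In either case, the solver rounds from the trigger onward cost at most $\beta(n)$, by (6).

**Step 4: solver rounds before the trigger.** Let $n'$ be the last completed tick that precedes any trigger and has $C_{n'}\ne\emptyset$. This omits at most one solver round. Fix $c\in C_{n'}$. The constraint for $I=[j]$ gives $c_j-c\le2\beta(j)/j$ for $1\le j\le n'$. Hence
$$\sum_{j\le n'}(\rho_j-r_j)\le\sum_{j\le n'}g_j+\sum_{j\le n'}(c_{j-1}-c)+\beta(n')\le\sum_{j\le n'}g_j+\tilde O(\beta(n)).$$
Across all phases, at most $M$ ticks have a solver round whose gain differs from $\rho_j$.

It remains to sum $g_j\le2$ over the unexposed ticks that begin in segment $i$, across all phases. At most $W+4\Lambda_2R^2$ of them begin in an unsettled round or among the last $4\Lambda_2R^2$ rounds.

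Consider any other such tick with $g_j>0$, and let $t$ rounds remain. Then $m'=\lfloor t/(2\Lambda_2)\rfloor$ satisfies $1\le m'<m(g_j)$, so $g_j\le2\beta(m')/m'$. Different ticks have different $t$. The total for the segment is therefore $\tilde O(\beta(T_i)+R^2)$.

Add Steps 1–4 and (7). By Cauchy–Schwarz, both $\sum_{\text{phases}}\sqrt n$ and $\sum_i\sqrt{T_i}$ are at most $\sqrt{MT}$. The failure events contribute $O(1)$. ∎

### B.4 Proof of Theorem 4.3

We use (G1)–(G4) and one more event of probability $1-O(1/T)$.

- **(G5)** Among the first $n$ ticks of any phase, every run of tails of coin $\varepsilon$ has length $O(S^{1/4}\sqrt n\log T/\varepsilon)$.

Suppose that $\hat P$ was estimated inside segment $i$, so that $d(\hat P,P^{(i)})<\delta/4$. Then no alarm occurs in that segment, and any comparison inside segment $i+1$ raises one.

By (G5), an alarm occurs within $\tilde O(R_0\sqrt T+R_0^2)$ rounds of the change. The next estimate takes $\tilde O(S^{3/2}R_0^2)$ rounds. By the assumption on $T_{i+1}$ and induction, phase $i$ is estimated inside segment $i$ and, for $i<M$, ends inside segment $i+1$.

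Let phase $i$ have $n$ ticks. Its initial estimate and its audits are bounded as in Steps 1 and 2 above. A comparison lasts $N_\delta=\tilde O(R_0)$ rounds. By (G2), those caused by coin $\varepsilon_0$ cost $\tilde O(S^{1/4}\sqrt n+R_0)$.

**Before the change.** Pauses occur only when a coin shows heads, so (G4) applies. Both the gap sum and the regret of the solver are at most $R(P^{(i)},T_i)+\tilde O(\sqrt n)$.

The comparisons caused by the flag come from disjoint intervals $I$. By (G3) and $\hat\rho\le\rho(P^{(i)})+\varepsilon_0$, each satisfies
$$\tau\le\sum_{j\in I}\Delta_j+\tilde O(\sqrt{|I|})-\varepsilon_0|I|\le\sum_{j\in I}\Delta_j+\tilde O(1/\varepsilon_0).$$
For large $\Lambda_3$, this gives $\sum_{j\in I}\Delta_j\ge\tau/2\ge N_\delta/\theta$. These comparisons therefore cost at most $\theta$ times the gap sum.

**After the change.** At most one more comparison starts. Let $Q=P^{(i+1)}$, and let the solver play $m$ more rounds. Their regret is
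$$m(\rho(Q)-\hat\rho+2\varepsilon_0)+\sum_j(\hat\rho-2\varepsilon_0-r_j).$$

Choose $\varepsilon$ by the rule of Step 3, with $\rho(Q)$ in place of $\rho_j$. A head of that coin ends the phase. By (G5), the first term is at most $4\Lambda\varepsilon m=\tilde O(S^{1/4}\sqrt n)$.

Once the second term reaches $\tau$, the flag is up, and the next head of coin $1$ ends the phase. So the second term is at most $\tau+\tilde O(S^{1/4}\sqrt n)$. Summing over phases proves the theorem. ∎

### B.5 Proof of Theorem 4.4

**The class.** A state is a pair $(x,y)\in[S']\times\{0,1\}$, where $S'=S/2$. We call $x$ the label. Arm 1 always pays $0.6$, and every other arm pays $y$. Initial states are uniform.

In the model $P^0$, all states are i.i.d. uniform. For $k\ge2$ and a balanced function $\sigma:[S']\to\{0,1\}$, the model $P^{k,\sigma}$ differs from $P^0$ only on arm $k$. There, $x_t$ is uniform and $y_t=\sigma(x_{t-1})$.

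These models form $\Theta_0$. All their kernels reach the uniform law in two steps. We have $d(P^0,P^{k,\sigma})^2=2-\sqrt2$, and distinct models are at squared distance at least $8/S$. Labels are i.i.d. in every model, so the ideal system is exact in every round.

Under $P^0$ the gain is $0.6$, and every arm other than arm 1 has gap $0.1$.

Under $P^{k,\sigma}$, the optimality equation is solved by $\rho=0.7$ and the following $h$:

- $h=0.5$ if arm $k$ was just seen with $\sigma(x)=1$;
- $h=-0.1$ if arm $k$ was just seen with $\sigma(x)=0$;
- $h=0$ otherwise.

A round that neither pulls $k$ nor follows a pull of $k$ has gap at least $0.1$. In both models, the regret of a stationary stretch is its expected gap sum up to $O(1)$, by (1).

**Blocks.** Split the horizon into $\lfloor M/2\rfloor$ nearly equal blocks. We choose the environment block by block. Later choices do not affect earlier regret.

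Consider a block of length $n\ge T/M$, with the earlier blocks fixed. Put
$$\lambda=\lfloor\sqrt{S'}/4\rfloor,\qquad\ell=\big\lceil\sqrt{(K-1)\lambda n}\big\rceil .$$
For large $C$ we have $\ell\ge4\lambda$, and the middle third of the block contains at least $n/(4\ell)$ disjoint windows of length $\ell$. Consider running $P^0$ throughout the block.

*Case 1.* Every arm $k\ge2$ is pulled more than $\lambda/2$ times in expectation in every window. We keep $P^0$. The expected gap sum is at least $(K-1)n\lambda/(80\ell)=\Omega(\ell)$.

*Case 2.* Some arm $k\ge2$ has at most $\lambda/2$ expected pulls in some window. Let $E$ be the event that it has fewer than $\lambda$ pulls there. Under $P^0$ we have $\Pr(E)\ge1/2$. We switch to $P^{k,\sigma}$ from the start of that window to the end of the block, with $\sigma$ a uniformly random balanced function.

Couple the two runs up to the $\lambda$-th pull of $k$ in the window. Reveal labels and values of $\sigma$ only when they are needed. These pulls involve at most $2\lambda$ labels, and all but at most one are fresh uniform draws. Two of them coincide with probability at most $2\lambda^2/S'$.

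If none coincide, each pull queries $\sigma$ at a new point. The answer is within $\lambda/S'$ of a fair bit in total variation. So the coupling fails with probability at most $3\lambda^2/S'<1/4$.

Thus $\Pr(E)\ge1/4$ after the switch. On $E$, at least $\ell-2\lambda\ge\ell/2$ rounds have gap at least $0.1$. Some fixed $\sigma$ therefore gives an expected gap sum of at least $\ell/80$.

In both cases the block contributes $\Omega(\ell)-O(1)$, which is $\Omega(\ell)$ for large $C$. Summing over blocks gives $\Omega(S^{1/4}\sqrt{KMT})$. Each block creates at most two segments, and each segment has length at least $T/(4M)$. ∎
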